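# Time-Varying Measurement-Based Feedback with Quadratic-Exponential Criteria: Matching Gain Bounds for a One-Mode Quantum Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is concerned with how far risk-sensitive measurement-based control of linear quantum stochastic systems can be improved by letting the classical controller vary in time. The criterion is the quadratic-exponential functional (QEF). A controller is called admissible if the closed loop satisfies the operator form of the spectral condition behind the frequency-domain QEF rate. We consider a one-mode plant with unequal weights on its variables and no penalty on the control signal. Time-invariant controllers of all finite orders cease to be admissible at an explicit value of the risk sensitivity $\theta$, whereas admissible periodic controllers exist for every $\theta$. We prove that, for large $\theta$, every admissible causal linear controller has an $L^2$-gain of order at least $\theta^2$, and we construct finite-dimensional periodic controllers attaining this order. Their QEF growth rate is finite when the cost is switched on and off slowly. For abruptly switched costs, we give $N$-mode filtering problems in which periodicity enlarges the feasible range of $\theta$ by a factor of at least $\frac15\ln N$ for large $N$.

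## 1. Introduction

Open quantum harmonic oscillators (OQHOs), governed by linear quantum stochastic differential equations (QSDEs) [1], are the basic plant models of linear quantum control. Their performance can be quantified by the quadratic-exponential functional (QEF) [2], which is an exponential moment of the integral of a quadratic form in the system variables. The QEF extends the classical risk-sensitive cost [3, 4] and differs from its time-ordered quantum counterpart [5]. It yields exponential tail bounds whose decay rate is limited by the largest risk sensitivity $\theta$ at which the cost is finite. The feasible range of $\theta$ is therefore a basic characteristic of a class of controllers.

A frequency-domain formula for the QEF growth rate was obtained in [6, 7] under a spectral condition on $\theta$. Vladimirov, James and Petersen [8] posed the problem of minimizing this rate, subject to the spectral condition, over time-invariant measurement-based controllers of the same order as the plant. They derived first-order necessary conditions of optimality. Subsequent work has addressed state-space computation of the rate [9] and optimality conditions for time-invariant coherent controllers [10]. These results do not show what is lost by requiring time invariance.

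Classical theory suggests that nothing is lost. There, the feasible range of $\theta$ is determined by an $\mathcal H_\infty$ problem [11], and time-varying linear controllers do not improve the optimal $L^2$-gain for a time-invariant plant [12, 13].

The present paper shows that the loss in the quantum case can be unbounded, and finds the controller gain needed to avoid it. We use a one-mode plant from the class in [8], with no control penalty, and define admissibility by the spectral condition. The results for this plant are as follows.

- Admissible time-invariant controllers of finite order exist only below an explicit threshold $\theta_0$. For every $\theta$, there is an admissible periodic controller of the same order as the plant (Theorem 1).
- For large $\theta$, every admissible causal linear controller, of finite or infinite order, has gain at least a constant times $\theta^2$ (Theorem 2).
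- Finite-dimensional periodic controllers attain this bound up to a constant factor (Theorem 3).

Admissibility of a periodic controller implies a finite QEF growth rate if the cost is switched on and off slowly. For the one-mode plant, this proviso cannot be dropped. For the abruptly switched cost of [8], Theorem 4 gives multimode filtering problems in which the ratio of the periodic and time-invariant thresholds is still unbounded.

Several of our tools are classical. Fast modulation comes from vibrational control [14], and periodic compensation is known to improve gain margins [13]. We use the frequency response of time-varying systems [15], harmonic transfer matrices [16], and a duality test of the kind used in the Nehari problem [17]. The modulation here serves to reshape the two-point commutation structure of the closed loop, whose dependence on the controller was pointed out in [8].

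The remaining sections are arranged as follows. Section 2 describes the plant and the controllers, and Section 3 the criterion. Section 4 compares time-invariant and modulated controllers. Section 5 proves the lower bound, and Section 6 its attainability. Section 7 treats abruptly switched costs, and Section 8 concludes. Appendix A contains two operator lemmas.

## 2. Quantum plant with time-varying measurement-based feedback

The plant has variables $q,p$ with $[q,p]=2i$. It is driven by a two-component quantum Wiener process $W$ in the vacuum state, with

$$
dW\,dW^{\rm T}=(I_2+iJ)dt,\qquad J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
$$

The plant variables, the scalar actuator signal $U$ and the observation $Z$ satisfy

$$
dq=-q\,dt+\sqrt2\,dW_1,\qquad dp=-(p+\sqrt2\,U)dt+\sqrt2\,dW_2,\qquad dZ=-\sqrt2\,q\,dt+dW_1. \tag{1}
$$

This is a damped cavity under homodyne detection. In the parameterization of [8], it has commutation matrix $J$, zero energy matrix, field coupling $J/\sqrt2$, controller coupling $[1/\sqrt2,\,0]$ and measurement matrix $[1,\,0]$. The penalized process is

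$$
\mathcal V:=(\alpha q,\;p)^{\rm T},\qquad 0<\alpha<1. \tag{2}
$$

We consider the steady-state regime on the whole time axis. Functions of time act on $L^2(\mathbb R)$ by multiplication, and transfer functions act as Fourier multipliers, with $s=i\lambda$. The adjoint is denoted by $(\cdot)^*$ and the operator norm by $\|\cdot\|$. An operator $\mathcal X$ is *causal* if $1_{(-\infty,t]}\mathcal X=1_{(-\infty,t]}\mathcal X1_{(-\infty,t]}$ for all $t$.

A *controller* is a real, bounded, causal linear operator $\mathcal U$, with $U=\mathcal U\dot Z$. Its *gain* is $\|\mathcal U\|$. We call it *periodic* if it has a finite-dimensional realization

$$
d\xi=a\xi\,dt+b\,dZ,\qquad U=c(t)\xi, \tag{3}
$$

where $a$ is Hurwitz and $c$ is a periodic trigonometric polynomial. We call it *time-invariant* if $c$ is constant. Since $U$ does not affect $Z$, the time-invariant controllers are exactly the stabilizing controllers of [8], with no restriction on their order.

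Let

$$
k(s):=\frac{\sqrt2}{s+1},\qquad \iota(s):=\frac{1-s}{1+s},\qquad \beta:=k^*k,\qquad \beta(\lambda)=\frac2{1+\lambda^2}.
$$

The operator $\iota$ is real, causal and unitary, and $\iota^*k=k^*$. Hence $v:=\iota\dot W$ has the same covariances and commutators as $\dot W$. By (1), $\dot Z=-v_1$ and $\mathcal V=Fv$, where

$$
F=\begin{bmatrix}\alpha k^*&0\\ k\,\mathcal U&k^*\end{bmatrix},\qquad
G:=F^*F=\begin{bmatrix}\alpha^2\beta+\mathcal U^*\beta\,\mathcal U&\Gamma^*\\ \Gamma&\beta\end{bmatrix},\qquad \Gamma:=k^2\mathcal U. \tag{4}
$$

The controller affects only the bottom left entry of $F$. Thus $\mathcal U=0$ minimizes both the mean square cost and $\|F\|$, and feedback is useless for these two criteria.

## 3. Quadratic-exponential criterion and admissible controllers

Put $\kappa_\theta(x):=\tanh(\theta x)/x$, with $\kappa_\theta(0):=\theta$. For a bounded operator $F$ acting on two-component signals, and $G=F^*F$, define

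$$
L:=iFJF^*,\qquad \mathcal T_\theta(G):=F^*\kappa_\theta(L)F,\qquad \varrho_\theta(G):=\|\mathcal T_\theta(G)\|. \tag{5}
$$

The last two quantities depend only on $G$, because $F^*L^jF=G(iJG)^j$. A controller is *admissible* at $\theta>0$ if

$$
\varrho_\theta(G)<1. \tag{6}
$$

For a time-invariant controller, (6) takes the form

$$
\theta\sup_{\lambda\in\mathbb R}\lambda_{\max}\big(\Phi(\lambda)\,{\rm tanc}(\theta\Psi(\lambda))\big)<1,\qquad \Phi:=FF^*,\quad\Psi:=FJF^*,
$$

with ${\rm tanc}\,z=\tan z/z$. This is the constraint of the optimal control problem in [8]. The additional assumption $\det\Psi\ne0$, used there for the optimality conditions, holds automatically here because $\det\Psi=\alpha^2\beta^2$.

To relate (6) to the cost, consider the *abrupt* and *slow* windows

$$
h_T:=1_{[-T/2,T/2]},\qquad h_T(t):=\min\big(1,\,(T/2-|t|)_+/\sqrt T\big).
$$

For either window, the QEF and the associated trace class operator are

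$$
\Xi_T:=\mathbf E\exp\Big(\frac\theta2\int h_T^2\,\mathcal V^{\rm T}\mathcal V\,dt\Big),\qquad G_T:=F^*h_T^2F.
$$

The abrupt window gives the cost of [8], up to a shift of the time origin.

We recall how $\Xi_T$ is computed in [7, Lemma 5.1 and Section 7]. For a canonical pair with $[\zeta_1,\zeta_2]=2ix$,

$$
e^{\frac\theta2(\zeta_1^2+\zeta_2^2)}=\frac1{\cosh\theta x}\,\mathbf M\,e^{\sqrt{\kappa_\theta(x)}\,(g_1\zeta_1+g_2\zeta_2)},
$$

where $\mathbf M$ averages over independent standard normal variables $g_1,g_2$. This identity is applied to the coordinates of $h_T\mathcal V$ in a real orthonormal basis which block diagonalizes $L_T:=h_TLh_T$. Coordinates in $\ker L_T$, which are excluded in [7], commute with all the others and are covered by the classical case $x=0$.

The resulting Gaussian integral diverges if $\varrho_\theta(G_T)>1$. If $\varrho_\theta(G_T)<1$, it gives

$$
\ln\Xi_T=-\tfrac12{\rm Tr}\ln\cosh(\theta L_T)-\tfrac12{\rm Tr}\ln(I-\mathcal T_\theta(G_T))\le\frac{\theta\,{\rm Tr}\,G_T}{2(1-\varrho_\theta(G_T))}. \tag{7}
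$$

**Lemma 1.** (a) If $\varrho_\theta(G)>1$, then $\Xi_T=\infty$ for all large $T$, with either window.

(b) If a periodic controller is admissible, then $\limsup_{T\to\infty}T^{-1}\ln\Xi_T<\infty$ with the slow window. □

*Proof.* (a) The operators $G_T$ are uniformly bounded and converge strongly to $G$. Continuous functional calculus preserves such convergence, so $\mathcal T_\theta(G_T)\to\mathcal T_\theta(G)$ strongly. Hence $\liminf\varrho_\theta(G_T)\ge\varrho_\theta(G)>1$.

(b) The kernel of $F$ decays exponentially away from the diagonal. Therefore ${\rm Tr}\,G_T=O(T)$, and the Schur test gives $\|[h_T,F]\|=O(T^{-1/2})$.

Pass to the $C^*$-algebra of bounded operator families modulo those whose norm tends to zero as $T\to\infty$. In it, $h:=(h_T)$ commutes with $G$ and $J$, and $(G_T)=h^2G$. In every irreducible representation of the unital subalgebra generated by $h,G,J$, the element $h$ is a scalar $x\in[0,1]$. Thus, by Lemma 2(a) of Appendix A,

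$$
\limsup_{T\to\infty}\varrho_\theta(G_T)\le\sup_{0\le x\le1}\varrho_\theta(x^2G)=\varrho_\theta(G)<1.
$$

The assertion now follows from (7). ■

## 4. Time-invariant and sinusoidally modulated controllers

By Lemma 2(a), an operator $G$ which commutes with $J$ satisfies (6) for every $\theta$. In (4), this commutativity would require

$$
\mathcal U^*\beta\,\mathcal U=(1-\alpha^2)\beta,\qquad \Gamma+\Gamma^*=0.
$$

A modulated controller can meet both requirements approximately, and a time-invariant one cannot.

**Theorem 1.** For the system (1), (2), let $\theta_0:={\rm artanh}(\alpha)/(2\alpha)$.

(a) An admissible time-invariant controller exists if and only if $\theta<\theta_0$. If $\theta>\theta_0$, then every time-invariant controller has $\Xi_T=\infty$ for all large $T$, with either window.

(b) For every $\theta>0$, there is an admissible periodic controller of order two. □

*Proof.* (a) For a time-invariant controller, the frequency response $F$ is continuous. At $\lambda=0$ it is a real matrix with determinant $2\alpha$ and squared norm at least $2$. Hence $L(0)=2i\alpha J$, and

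$$
\varrho_\theta(G)\ge2\kappa_\theta(2\alpha)=\tanh(2\alpha\theta)/\alpha.
$$

For $\mathcal U=0$, we have $\varrho_\theta(G)=\sup_\lambda\tanh(\alpha\theta\beta(\lambda))/\alpha$, so this bound is attained. Together with Lemma 1(a), this proves (a).

(b) Let $g_\omega(s):=\sqrt\omega/(s+\sqrt\omega)$ and

$$
\mathcal U:=\sqrt{1-\alpha^2}\;\omega\cos(\omega t)\,g_\omega k.
$$

Since $k\,e^{\pm i\omega t}=e^{\pm i\omega t}k(s\pm i\omega)$, the operator $\big(k\,\omega\cos\omega t-\sqrt2\sin\omega t\big)g_\omega k$ is a sum of two modulated multipliers. Their moduli are $|g_\omega(s)|/|s+1\pm i\omega|=O(\omega^{-1/2})$, uniformly on the imaginary axis. Also, $\|g_\omega k-k\|\to0$. Thus, in operator norm,

$$
k\,\mathcal U=\sqrt{2(1-\alpha^2)}\,\sin(\omega t)\,k+o(1),\qquad\omega\to\infty.
$$

For bounded multipliers $f_1,f_2$ vanishing at infinity, $\|f_1e^{\pm i\omega t}f_2\|\to0$. It follows that $\Gamma\to0$ and, since $2\sin^2\omega t=1-\cos2\omega t$, that $\mathcal U^*\beta\,\mathcal U\to(1-\alpha^2)\beta$. Hence $G\to\beta I_2$, and Lemma 2 gives $\varrho_\theta(G)\to\tanh2\theta<1$. ■

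The gap in admissibility persists if a control penalty $\epsilon U$, with $\epsilon>0$, is appended to (2). This adds $\epsilon^2\mathcal U^*\mathcal U$ to the top left block of $G$. For a time-invariant controller with static gain $u_0$, Lemma 3 of Appendix A then requires

$$
4|u_0|\le1/\theta,\qquad |(2+\epsilon^2)u_0^2-2(1-\alpha^2)|\le1/\theta,
$$

which is impossible for large $\theta$. On the other hand, $\mathcal U=\epsilon^{-1}\sqrt{2(1-\alpha^2)}\cos(\omega t)k$ again gives $G\to\beta I_2$.

## 5. A lower bound for the controller gain

We return to the weights (2). By Lemma 1(a), the following theorem applies both to admissible controllers and to any controller whose QEF, with either window, is finite for arbitrarily large $T$.

**Theorem 2.** Every controller for (1), (2) with $\varrho_\theta(G)\le1$ satisfies

$$
\|\mathcal U\|\ge\frac{(1-\alpha^2)\theta^2-4\theta}{48}. \tag{8}
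$$

□

*Proof.* Let $\mathcal M:=\mathcal U^*\beta\,\mathcal U-(1-\alpha^2)\beta$ and $\mathcal S:=\Gamma+\Gamma^*$. Lemma 3 gives

$$
\|\mathcal M\|\le1/\theta,\qquad\|\mathcal S\|\le1/\theta,\qquad\|\mathcal S\beta-\mathcal M\Gamma\|\le3/\theta^2. \tag{9}
$$

We will use causality to show that $\mathcal S$ is of order $\theta^{-2}$ at low frequencies, in an averaged sense.

*Step 1: analytic continuation.* For a bounded operator $\mathcal X$, put $\mathcal X_s:=e^{-st}\mathcal Xe^{st}$. For imaginary $s$, this is a unitary conjugation. If $\mathcal X$ is causal and $\sigma>0$, then

$$
\|e^{-\sigma t}\mathcal Xf\|^2=\int2\sigma e^{-2\sigma\tau}\|1_{(-\infty,\tau]}\mathcal Xf\|^2d\tau\le\|\mathcal X\|^2\|e^{-\sigma t}f\|^2.
$$

Hence $\|\mathcal X_s\|\le\|\mathcal X\|$ for ${\rm Re}\,s\ge0$. For compactly supported $\phi$, the function $\mathcal X_s\phi$ is holomorphic in the right half-plane and continuous on its closure. For adjoints of causal operators, the same holds in the left half-plane.

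Fix $0<\epsilon\le1/\theta$. Since $\beta(\lambda)$ is bounded and uniformly continuous, the normalized indicator $\phi$ of a sufficiently long interval satisfies

$$
\|\phi\|=1,\qquad\|\beta_{i\lambda}\phi-\beta(\lambda)\phi\|\le\epsilon\quad\text{for all }\lambda. \tag{10}
$$

Put $x(s):=\Gamma_s\phi$ and $y(\lambda):=\mathcal S_{i\lambda}\phi$. Then $y(\lambda)-x(i\lambda)$ extends boundedly and holomorphically to the left half-plane.

Let $d\nu_\sigma:=\sigma\,d\lambda/(\pi(\sigma^2+\lambda^2))$ be the Poisson measure. By the Poisson formula, $x(i\lambda)-x(\sigma)$ is orthogonal in $L^2(\nu_\sigma)$ to $y(\lambda)-x(i\lambda)+x(\sigma)$. Its norm therefore does not exceed that of $y$, which is at most $1/\theta$. Thus

$$
\int\|x(i\lambda)\|\,d\nu_\sigma\le\|x(\sigma)\|+1/\theta. \tag{11}
$$

*Step 2: an estimate at high frequency.* Let

$$
R:=\sqrt{1+2\theta},\qquad g(s):=\frac{s+R}{\sqrt\theta\,(s+1)},\qquad\text{so that}\quad g^*g=\beta+1/\theta.
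$$

By (9), $(k\,\mathcal U)^*k\,\mathcal U\preceq g^*g$, so $k\,\mathcal Ug^{-1}$ is a causal contraction. The factorization $\Gamma=k\,(k\,\mathcal Ug^{-1})\,g$ gives

$$
\|x(R)\|\le\sup_{{\rm Re}\,s=R}|k(s)|\,\sup_{{\rm Re}\,s=R}|g(s)|=\frac{\sqrt2}{R+1}\cdot\frac{2R}{\sqrt\theta\,(R+1)}\le\frac2\theta.
$$

Hence $\int\|x\|\,d\nu_R\le3/\theta$ by (11).

*Step 3: transfer to low frequency.* From (9) and (10),

$$
\beta(\lambda)\|y(\lambda)\|\le\frac{4+\theta\|x(i\lambda)\|}{\theta^2}.
$$

Adding $\|y(\lambda)\|/\theta\le1/\theta^2$ and dividing by $|g(i\lambda)|^2$, we obtain

$$
\|y(\lambda)\|\le\frac{1+\lambda^2}{R^2+\lambda^2}\cdot\frac{5+\theta\|x(i\lambda)\|}\theta. \tag{12}
$$

The Cauchy formula, to which $y-x$ contributes nothing, reads

$$
x(1)-x(R)=\frac1{2\pi}\int\frac{(R-1)\,y(\lambda)}{(1-i\lambda)(R-i\lambda)}\,d\lambda.
$$

By (12), the norm of this integral is at most $\frac1{2\theta}\int(5+\theta\|x\|)\,d\nu_R\le4/\theta$. Thus $\|x(1)\|\le6/\theta$, and (11) gives $\int\|x\|\,d\nu_1\le7/\theta$. Using (12) again, with $R^2\ge2\theta$, we find

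$$
\int\beta(\lambda)\|y(\lambda)\|\,d\nu_1\le12/\theta^2. \tag{13}
$$

*Step 4: duality.* Since $\iota^*k^2=\beta$, we have $\mathcal U^*\beta\,\mathcal U=(\iota\,\mathcal U)^*\Gamma$. Hence

$$
(1-\alpha^2)\beta=(\iota\,\mathcal U)^*\mathcal S-\mathcal M-(\Gamma\iota\,\mathcal U)^*.
$$

Apply $(\cdot)_{i\lambda}\phi$ to both sides and integrate against the complex measure $(1-i\lambda)^{-4}d\lambda/(2\pi)$. The variation of this measure is $\frac14\beta\,d\nu_1$, of total mass $\frac14$, and it assigns the value $\frac1{16}$ to the function $\beta(\lambda)$. The last term integrates to zero, being bounded and holomorphic in the left half-plane. Therefore (9), (10) and (13) imply

$$
\frac{1-\alpha^2}{16}\le\frac14\Big(\frac{12\|\mathcal U\|}{\theta^2}+\frac1\theta+\epsilon\Big).
$$

Letting $\epsilon\to0$ proves (8). ■

## 6. Periodic controllers attaining the lower bound

The argument of Theorem 1(b) leads to a gain exponential in $\theta$, because it makes all of $G-\beta I_2$ small compared with $1-\tanh2\theta$. In fact, exponential accuracy is needed only on the spectral subspace where $G$ is large. The next construction achieves it there with a polynomial gain.

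**Theorem 3.** For each $\alpha\in(0,1)$, there is a constant $C_\alpha$ such that, for every $\theta\ge1$, the system (1), (2) has an admissible periodic controller with $\|\mathcal U\|\le C_\alpha\theta^2$. □

*Proof.* Let $\omega$ be a large even integer. By monotonicity of $\varrho_\theta$ in $\theta$, it suffices to construct a periodic controller of gain $O(\omega^4)$ which is admissible at $\theta=c\,\omega^2$, with $c>0$ depending only on $\alpha$.

The relations $\lesssim$ and $\asymp$ hide constants depending only on $\alpha$. For Hermitian matrices, they refer to the semidefinite order. A quantity is *negligible* if it is $O(e^{-c'\omega^2})$ for some such constant $c'>0$, and $\approx$ denotes equality up to a negligible error. Multiplication by powers of $\omega$ preserves negligibility.

An operator commuting with the time shift by $2\pi/\omega$ is represented by matrices on $\ell^2(\mathbb Z)$, indexed by $|\lambda|\le\omega/2$. The basis vector $e_j$ corresponds to the frequency $\lambda+j\omega$. A multiplier $f$ becomes a diagonal matrix with entries $f_j$, and $e^{i\omega t}$ becomes the shift $e_j\mapsto e_{j+1}$. Both the norm and $\varrho_\theta$ are essential suprema over $\lambda$ of their values on these matrices. Put

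$$
\Sigma:={\rm diag}((-1)^j),\qquad\mathcal I_0:=\{j:|j|<\omega^2\},\qquad\mathcal I_1:=\{j:\omega^3<|j|<\omega^3+\omega^2\}.
$$

Define the *level* of an index by $\ell(j):=|j|-\omega^3$ on $\mathcal I_1$ and $\ell(j):=0$ elsewhere.

*Step 1: a causal operator which is skew-symmetric on a band.* With principal square roots in ${\rm Re}\,s>0$, let

$$
r(s):=\frac{\omega^2}{\big(\sqrt{s^2+\omega^2/9}+\sqrt{s^2+4\omega^2/9}\,\big)^2},\qquad
\eta(s):=\Big(\frac{z^2+\omega^2}{(z+2)^2+\omega^2}\Big)^{\omega^2},\quad z:=\sqrt{1+\frac{s^2}{\omega^6}}.
$$

Both functions are holomorphic, real for real $s$, and continuous on the closed half-plane including infinity.

The value $r(i\lambda)$ is positive for $|\lambda|\le\omega/3$ and negative for $|\lambda|\ge2\omega/3$. Moreover, $|r(i\lambda)|\asymp(1+|\lambda|/\omega)^{-2}$, so that $|r|\lesssim\min(1,\omega\sqrt\beta,\omega^2\beta)$.

Since ${\rm Re}\,z\ge0$, both ratios $|z\pm i\omega|/|z+2\pm i\omega|$ are at most one, and so $|\eta|\le1$. If $|\lambda|\le\omega^3$, then $z\in[0,1]$, and $\eta(i\lambda)$ is real and at least $(1-8/\omega^2)^{\omega^2}\asymp1$. If $\omega^4\le|\lambda|\le\omega^4+\omega^3$, then $z$ is within unit distance of $i\omega$ or $-i\omega$, and one of the ratios is at most $\frac12$. Hence

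$$
|\eta_j|\le2^{-\omega^2},\qquad j\in\mathcal I_1. \tag{14}
$$

For a small $\epsilon>0$, define the real causal operator

$$
\Gamma_0:=\epsilon\,\omega^{-2}\,\eta r\,[\,2\cos\omega t,\;r\,]\,r\eta,
$$

where the brackets denote the commutator. Its nonzero entries have $|j-l|=1$ and are

$$
(\Gamma_0)_{jl}=\epsilon\,\omega^{-2}\eta_jr_j(r_l-r_j)r_l\eta_l.
$$

The bounds on $r$ give

$$
\omega^2\|\Gamma_0\|+\|\beta^{-1}\Gamma_0\|+\|\beta^{-1/2}\Gamma_0\beta^{-1/2}\|\lesssim\epsilon. \tag{15}
$$

*Step 2: a low-frequency eigenvector.* Fix $|\lambda|\le\omega/4$, and let $H$ be the $\mathcal I_0\times\mathcal I_0$ block of $\Gamma_0\Sigma$. By Step 1, $H$ is real, symmetric and tridiagonal, with zero diagonal. Also, $|H_{10}|\asymp\epsilon\omega^{-2}$, because $r_0>0>r_1$.

We have $\beta_0\gtrsim\omega^{-2}$ and $\beta_j\le\beta_0/8$ for $j\ne0$. Thus, for small $\epsilon$, the largest eigenvalue $\mu$ of $\beta+H$ is simple, and $\mu=\beta_0(1+O(\epsilon))\le3$. Put $\delta:=1/(\mu\omega^2)$, so that $\omega^{-2}\lesssim\delta\lesssim1$.

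Normalize the corresponding eigenvector $\varphi$ by $\varphi_0=1$. Its other entries form the vector $(\mu-\beta'-H')^{-1}He_0$, where primes mean that the index $0$ is deleted. The $l$th term of the Neumann series for this vector is supported in $|j|\le l$ and has norm at most $(O(\epsilon\delta))^l$. The first term has the entry $H_{10}/(\mu-\beta_1)$ at $j=1$.

By this and (15), we can fix $\epsilon$, depending only on $\alpha$, so that

$$
|\varphi_j|\le2^{-|j|},\qquad|\varphi_1|\asymp\delta,\qquad\tfrac12(1-\alpha^2)\beta\preceq D\preceq\beta,
\quad\text{where }D:=(1-\alpha^2)\beta-H\beta^{-1}H. \tag{16}
$$

The matrix $D$ preserves the parity of indices. From $H\varphi=(\mu-\beta)\varphi$ we obtain

$$
\beta^{-1}H\varphi=(\mu\beta^{-1}-1)\varphi,\qquad H\beta^{-1}\varphi+D\varphi/\mu=(1-\alpha^2\beta/\mu)\varphi. \tag{17}
$$

*Step 3: a chain of high harmonics.* For $j\in\mathcal I_1$, let $\varphi^{(j)}$ be the part of $\varphi$ supported on the indices of parity opposite to $j$. Put

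$$
w_j:=D\varphi^{(j)}/\mu,\qquad m_j:=w_j^{\rm T}\varphi=(\varphi^{(j)})^{\rm T}D\varphi^{(j)}/\mu.
$$

The relations (16) and $\beta_1\asymp\omega^{-2}$, together with the Cauchy–Schwarz inequality, give

$$
\omega^{-6}\lesssim\delta^3\lesssim m_j\lesssim1,\qquad\mu\,w_jw_j^{\rm T}/m_j\preceq D\preceq\beta. \tag{18}
$$

Choose weights $\pi_j$ proportional to $2^{-\ell(j)}$ on each of the two parity classes of $\mathcal I_1$, and summing to one on each class. Then $\pi_j\asymp2^{-\ell(j)}$ and $\sum_j\pi_jw_j=D\varphi/\mu$.

Write $j':=j-{\rm sign}\,j$. Define a vector $\psi$ which equals $\varphi$ on $\mathcal I_0$ and vanishes outside $\mathcal I_0\cup\mathcal I_1$. Its entries on $\mathcal I_1$ are positive and are given recursively, in order of increasing level, by

$$
(\mu/\beta_j-1)\psi_j^2=\pi_jm_j+(1-\alpha^2\beta_{j'}/\mu)\psi_{j'}^2. \tag{19}
$$

At the first level, $\psi_{j'}=0$. On $\mathcal I_1$, we have $\beta_j\asymp\omega^{-8}$ and $\beta_j/\mu\lesssim\omega^{-6}$. Induction on the level therefore yields

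$$
\pi_jm_j\beta_j/\mu\le\psi_j^2\lesssim\pi_j\beta_j/\mu,\qquad\psi_{j'}^2/\psi_j^2\lesssim1/m_j\lesssim\omega^6. \tag{20}
$$

In particular, the two entries of $\psi$ at the highest level are negligible.

Now define the matrix

$$
\Lambda:=\sum_{j\in\mathcal I_1}\frac{e_j}{\psi_j}\Big(\pi_jw_j+(1-\alpha^2\beta_{j'}/\mu)\,\psi_{j'}e_{j'}\Big)^{\rm T}.
$$

It reverses parity, and $\Lambda_{jl}\ne0$ only if $\ell(j)>\ell(l)$. By (19) and the choice of the weights,

$$
\Lambda\psi=(\mu\beta^{-1}-1)(\psi-\varphi),\qquad\Lambda^{\rm T}\psi\approx D\varphi/\mu+(1-\alpha^2\beta/\mu)(\psi-\varphi), \tag{21}
$$

where the error consists of the highest-level entries only. By (18) and (20),

$$
\Lambda^{\rm T}\beta\Lambda\preceq2\sum_{j\in\mathcal I_1}\frac{\beta_j}{\psi_j^2}\big(\pi_j^2w_jw_j^{\rm T}+\psi_{j'}^2e_{j'}e_{j'}^{\rm T}\big)\lesssim\beta+\omega^{-2}. \tag{22}
$$

Since $\beta_j\asymp\omega^{-8}$ on the range of $\Lambda$, it follows that $\|\Lambda\|\lesssim\omega^4$.

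*Step 4: the spectral condition.* Let $\chi$ be an even continuous function with values in $[0,1]$, equal to one for $|\lambda|\le\omega/8$ and to zero for $|\lambda|\ge\omega/4$. Put

$$
\Gamma_1:=\chi(\lambda)\,\beta\Lambda\Sigma,\qquad\mathcal U_0:=k^{-2}\Gamma_0,\qquad\mathcal U_1:=k^{-2}\Gamma_1,\qquad u:=\beta^{-1}(\Gamma_0+\Gamma_1).
$$

Then $\|\mathcal U_0\|\lesssim1$ and $\|\mathcal U_1\|+\|u\|\lesssim\omega^4$. The operator $\mathcal U_1$ is not causal; this is remedied in Step 5.

Let $G$ be given by (4) with $\mathcal U=\mathcal U_0+\mathcal U_1$. Explicitly,

$$
G\begin{bmatrix}z_1\\z_2\end{bmatrix}=\begin{bmatrix}\alpha^2\beta z_1+u^*\beta(uz_1+z_2)\\ \beta(uz_1+z_2)\end{bmatrix}. \tag{23}
$$

By (15) and (22), for all $|\lambda|\le\omega/2$,

$$
G\lesssim(\beta+\omega^{-2})I_2. \tag{24}
$$

Suppose $|\lambda|\le\omega/8$, so that $u\Sigma=\beta^{-1}\Gamma_0\Sigma+\Lambda$. The entries of $\varphi$ at the ends of $\mathcal I_0$ are negligible. By (14), so are the rows and columns of $\beta^{-1}\Gamma_0$ indexed by $\mathcal I_1$. Adding (17) and (21) therefore gives

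$$
u\Sigma\psi\approx(\mu\beta^{-1}-1)\psi,\qquad\Sigma u^*\psi\approx(1-\alpha^2\beta/\mu)\psi.
$$

Let $x$ and $y$ be the parts of $\psi$ on the even and odd indices. Since $u$ reverses parity, these relations split into

$$
\begin{aligned}
\beta(ux+y)&\approx\mu y,&\qquad \mu u^*y&\approx(\mu-\alpha^2\beta)x,\\
\beta(x-uy)&\approx\mu x,&\qquad \mu u^*x&\approx-(\mu-\alpha^2\beta)y.
\end{aligned}
$$

By (23), $G-\mu$ is negligible on the vectors $(x,y)$ and $(-y,x)$. These vectors are orthogonal, have norm at least one, and span a $J$-invariant plane. If $\Pi$ is the orthogonal projection onto this plane and $\Pi^\perp:=I-\Pi$, then

$$
G\approx G':=\mu\Pi+\Pi^\perp G\,\Pi^\perp.
$$

By (24), there is a constant $c_1$ such that $G'\preceq c_1\omega^{-2}$ as a quadratic form on the subspace where both entries with index $0$ vanish. This subspace has codimension two.

If $\mu>c_1\omega^{-2}$, it follows that $\|\Pi^\perp G\,\Pi^\perp\|\le c_1\omega^{-2}$. Otherwise the form of $G'$ would exceed $c_1\omega^{-2}$ on all unit vectors of a three-dimensional subspace. Since $\Pi$ commutes with $G'$ and $J$, Lemma 2(a) gives

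$$
\varrho_\theta(G')\le\max(\tanh3\theta,\;c_1\theta\omega^{-2}).
$$

For every other $\lambda$, either $|\lambda|>\omega/8$ or $\mu\le c_1\omega^{-2}$. In both cases $\beta\lesssim\omega^{-2}$, so that $\varrho_\theta(G)\le\theta\|G\|\lesssim\theta\omega^{-2}$ at that $\lambda$.

Combining these cases and using Lemma 2(b), we obtain a constant $c_2$ such that, for $\theta\le\omega^2$,

$$
\varrho_\theta(G)\le\max(\tanh3\theta,\;c_2\theta\omega^{-2})+\text{negligible}. \tag{25}
$$

*Step 5: causality and finite order.* Let $\tau$ be a positive multiple of $2\pi/\omega$, and put $\mathcal D:={\rm diag}(e^{-i\lambda\tau\ell(j)})$. This is a real unitary multiplier. It commutes with $k$, so conjugating the controller by $\mathcal D$ preserves its gain and $\varrho_\theta$.

By (14), $(\mathcal D-I)\eta$ is negligible, and hence $\mathcal D\,\mathcal U_0\mathcal D^*\approx\mathcal U_0$ uniformly in $\tau$. By Lemma 2(b), the bound (25) therefore holds, uniformly in $\tau$, for

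$$
\mathcal U^\tau:=\mathcal U_0+\mathcal D\,\mathcal U_1\mathcal D^*.
$$

Note that $\tanh3\theta\le1-e^{-6\theta}$. Thus, if $\theta=c\,\omega^2$ with $c$ sufficiently small, and $\omega$ is large, then $\mathcal U^\tau$ gives $\varrho_\theta\le1-\frac12e^{-6\theta}$ for all $\tau$. Fix such an $\omega$.

The entries of $\Gamma_1$ are real, continuous in $\lambda$, and unchanged when $\lambda$ and both indices change sign. Hence $\mathcal U^\tau$ is a real operator. Moreover, $\mathcal U_1$ is a finite sum of terms $e^{i(j-l)\omega t}f_{jl}$ with $\ell(j)>\ell(l)$, where the $f_{jl}$ are continuous compactly supported multipliers. Conjugation by $\mathcal D$ delays each $f_{jl}$ by the time $\tau(\ell(j)-\ell(l))\ge\tau$.

Let $\mathcal A$ be the space of functions which are holomorphic in the right half-plane, continuous on its closure and zero at infinity. Each $f_{jl}$ is a uniform limit of Fourier transforms of compactly supported integrable functions. Hence the distance from the delayed $f_{jl}$ to $\mathcal A$ tends to zero as $\tau\to\infty$. Also, $\mathcal U_0=e^{i\omega t}f_++e^{-i\omega t}f_-$ with $f_\pm\in\mathcal A$.

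Stable strictly proper rational functions are dense in $\mathcal A$. Thus, for large $\tau$, the operator $\mathcal U^\tau$ is as close as desired to a finite sum $\sum_je^{ij\omega t}f_j$ with such rational $f_j$. Taking the real part of the kernel of this sum does not increase the error and gives a controller of the form (3). Its gain is $O(\omega^4)$, and it is admissible by Lemma 2(b) once the error is small enough. ■

Let $\theta_*(\gamma)$ be the supremum of those $\theta$ at which (1), (2) has an admissible controller of gain at most $\gamma$. Theorems 2 and 3 show that

$$
\theta_*(\gamma)\asymp\sqrt\gamma,\qquad\gamma\to\infty.
$$

Over time-invariant controllers, the same supremum equals $\theta_0$ for every $\gamma$.

## 7. Abruptly switched costs

For the plant (1), the abrupt window imposes a restriction of its own. Consider the compression of $(G_T)_{22}-(G_T)_{11}$ to signals supported in $t>T/2$. By causality, it does not depend on $\mathcal U$ and equals the compression of $(1-\alpha^2)kh_Tk^*$. Its norm is $(1-\alpha^2)(1-e^{-2T})/2$. By Lemma 3, if $\theta>2/(1-\alpha^2)$, then every controller has $\Xi_T=\infty$ for large $T$. Thus Lemma 1(b) fails for this window.

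This boundary term is governed by a Hankel norm, which can be made small by increasing the number of modes. We use the filtering version of the problem in [8], where $U$ is an estimate and does not act on the plant.

Consider a cascade of $N$ cavities, which is an OQHO [18], with variables $X_j=(q_j,p_j)^{\rm T}$ and decay rates $\sigma_j:=4^j$:

$$
dX_j=-\sigma_jX_j\,dt+\sqrt{2\sigma_j}\,dY_{j-1},\qquad dY_j=dY_{j-1}-\sqrt{2\sigma_j}\,X_j\,dt,\qquad Y_0:=W. \tag{26}
$$

The observation $Z$ is the first entry of $Y_N$. In terms of the vacuum noise $v:=\dot Y_N$,

$$
p_j=\frac{\sqrt{2\sigma_j}}{s-\sigma_j}\prod_{l>j}\frac{s+\sigma_l}{s-\sigma_l}\;v_2.
$$

These $N$ transfer functions span the same real space as the fractions $1/(\sigma_j-s)$. Hence there is a real linear combination $\bar p$ of the momenta such that

$$
\bar p=k_N^*v_2,\qquad k_N(s):=\frac1N\sum_{j=1}^N\frac{\sigma_j}{s+\sigma_j}.
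$$

We penalize the estimation error $\mathcal V:=\bar p-U$. Then $F=[-\mathcal U,\;k_N^*]$, with $\|k_N\|=k_N(0)=1$. The formula (7) and Lemma 1(a) apply without change.

**Theorem 4.** For all sufficiently large $N$, this filtering problem with the abrupt window has the following properties.

(a) The zero estimator has $\ln\Xi_T=O(T)$ for $\theta<1$. For $\theta>1$, every time-invariant estimator has $\Xi_T=\infty$ for all large $T$.

(b) There is a periodic estimator of order $N$ with $\sup_{T>0}T^{-1}\ln\Xi_T<\infty$ for all $\theta\le\frac15\ln N$. □

*Proof.* (a) For $\mathcal U=0$, we have $\varrho_\theta(G_T)\le\theta$, and (7) applies. For any time-invariant estimator, $F(0)$ is a real row vector of norm at least one. Thus $L(0)=0$ and $\varrho_\theta(G)\ge\theta$, and Lemma 1(a) applies.

(b) Let $\mathcal U:=\sqrt2\cos(\omega t)\,k_N$. As in the proof of Theorem 1(b), $G\to k_N^*k_NI_2$ as $\omega\to\infty$. Fix $\omega$ so that the error is at most $1/N$.

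Up to a time reflection, the commutator $[1_{(0,\infty)},k_N]$ is the Hankel operator

$$
\frac1{2N}\sum_{j=1}^Nf_jf_j^*,\qquad f_j(t):=\sqrt{2\sigma_j}\,e^{-\sigma_jt},\quad t>0.
$$

The Gram matrix of the $f_j$ has unit diagonal and off-diagonal entries at most $2^{1-|j-l|}$, so its norm is at most $5$. Hence $\|[h_T,k_N]\|\le5/N$. Uniformly in $T$, it follows that

$$
G_T=h_TGh_T+O(1/N)=h_Tk_N^*k_Nh_T\,I_2+O(1/N).
$$

The leading term commutes with $J$ and has norm at most one. For $\theta\le\frac15\ln N$ and large $N$, Lemma 2 gives

$$
\sup_T\varrho_\theta(G_T)\le1-N^{-2/5}+O(N^{-1/2}\ln^2N)<1.
$$

Since ${\rm Tr}\,G_T/T$ is bounded, the assertion follows from (7). ■

## 8. Conclusion

We have shown that time invariance is an essential restriction in measurement-based quantum control with quadratic-exponential criteria. For the one-mode plant considered, time-invariant controllers have a fixed admissibility threshold. Causal linear controllers of gain at most $\gamma$ raise it to the order $\sqrt\gamma$ and no further, and periodic controllers suffice for this. With abruptly switched costs, the ratio of the periodic and time-invariant thresholds is unbounded over multimode filtering problems.

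The exponent in the gain law is established only for this plant and for linear controllers. We have not estimated the order of the controllers in Theorem 3, and their guaranteed margin in (6) is exponentially small in $\theta$. All the periodic controllers above increase the mean square cost while making the QEF finite. This should be kept in mind when the QEF is used as a measure of robustness.

## Appendix A. Operator inequalities for the spectral condition

Here $G,G'\succeq0$ are bounded operators on the direct sum of two copies of a Hilbert space, and $\varrho_\theta$ is defined by (5).

**Lemma 2.** (a) The quantity $\varrho_\theta(G)$ is nondecreasing in $\theta$ and does not exceed $\theta\|G\|$. Also, $\varrho_\theta(xG)=\varrho_{x\theta}(G)$ for $x\ge0$. If $GJ=JG$, then $\varrho_\theta(G)=\tanh(\theta\|G\|)$.

(b) If $\theta\|G\|\le m$ and $\theta\|G'\|\le m$, then

$$
|\varrho_\theta(G)-\varrho_\theta(G')|\le2(1+m)^{3/2}\sqrt{\theta\|G-G'\|}.
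$$

□

*Proof.* Take $F=\sqrt G$ and $F'=\sqrt{G'}$. The first three assertions of (a) follow from the corresponding properties of $\kappa_\theta$. If $GJ=JG$, then $|L|=G$ and $\mathcal T_\theta(G)=\tanh\theta G$.

For (b), we may assume $\theta=1$ by scaling. With $c_j:=\pi(j+\frac12)$,

$$
\kappa_1(x)=\sum_{j\ge0}\frac1{c_j}\Big(\frac1{c_j-ix}+\frac1{c_j+ix}\Big).
$$

Since $\sum_j2c_j^{-3}<1$, the resolvent identity gives

$$
\|\kappa_1(L)-\kappa_1(L')\|\le\|L-L'\|\le2\sqrt m\,\|F-F'\|.
$$

Hence $\|\mathcal T_1(G)-\mathcal T_1(G')\|\le2\sqrt m\,(1+m)\|F-F'\|$. Finally, $\|F-F'\|\le\|G-G'\|^{1/2}$ by operator monotonicity of the square root. ■

**Lemma 3.** Suppose $\varrho_\theta(G)\le1$, and let $\mathcal M:=G_{11}-G_{22}$ and $\mathcal S:=G_{21}+G_{12}$. Then

$$
\|\mathcal M\|\le1/\theta,\qquad\|\mathcal S\|\le1/\theta,\qquad\|\mathcal SG_{22}-\mathcal MG_{21}\|\le3/\theta^2.
$$

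□

*Proof.* Write $F=[F_1,\,F_2]$ and $F_\pm:=(F_1\mp iF_2)/\sqrt2$. With $P:=FF^*$ and $Y:=\mathcal M-i\mathcal S$, direct multiplication gives

$$
F_\pm F_\pm^*=\tfrac12(P\pm L),\qquad2F_-^*F_+=Y,\qquad F_+^*F_+=G_{22}+iG_{21}+\tfrac12Y. \tag{A1}
$$

The hypothesis is equivalent to $P\preceq\kappa_\theta(L)^{-1}$. Thus $F_\pm F_\pm^*\preceq f(\mp L)$, where $f(x):=x/(e^{2\theta x}-1)$ is positive and decreasing. Consequently, $F_\pm=f(\mp L)^{1/2}K_\pm$ for some contractions $K_\pm$.

We have $\sqrt{f(x)f(-x)}=x/(2\sinh\theta x)$, and $\sinh x\ge\max(x,x^2/2)$ for $x\ge0$. With $L_+:=(L+|L|)/2$, it follows that

$$
\|F_-^*F_+\|\le\frac1{2\theta},\qquad\|F_-^*L_+F_+\|\le\frac1{\theta^2},\qquad\|f(|L|)^{1/2}F_\pm\|\le\frac1{2\theta}. \tag{A2}
$$

In particular, $\|Y\|\le1/\theta$. Since $\mathcal M$ and $\mathcal S$ are self-adjoint, this proves the first two assertions.

Put $\Delta:=F_+F_+^*-L_+=(P-|L|)/2$, so that $\Delta\preceq f(|L|)$. By (A1), the compressions of $\Delta$ to the spectral subspaces $\{L>0\}$ and $\{L\le0\}$ are positive semidefinite. If $E$ is the reflection equal to $1$ and $-1$ on these subspaces, then $\Delta+E\Delta E\succeq0$. Hence

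$$
\Delta\succeq-E\Delta E\succeq-f(|L|).
$$

Therefore $\Delta=f(|L|)^{1/2}Kf(|L|)^{1/2}$ for a contraction $K$, and (A2) yields

$$
\|YF_+^*F_+\|=2\|F_-^*(L_++\Delta)F_+\|\le\frac5{2\theta^2}.
$$

By (A1) and $\|Y\|\le1/\theta$, this implies

$$
\|(\mathcal M-i\mathcal S)(G_{22}+iG_{21})\|\le3/\theta^2.
$$

Replacing $F_2$ with $-F_2$ preserves $\varrho_\theta$, so the same bound holds for $(\mathcal M+i\mathcal S)(G_{22}-iG_{21})$. The difference of these two products is $2i(\mathcal SG_{22}-\mathcal MG_{21})$, which proves the third assertion. ■
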